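# False Equilibria in the Recursive Identification of Two-State HMM's

Claude

*Autonomous unpublished manuscript*

**Abstract :** We ask whether the recursive maximum likelihood algorithm can settle at a wrong value, when it estimates the transition probabilities of a two-state Markov chain observed through a known noisy sensor. We show that a false equilibrium requires both the true and the fitted chain to be positively correlated, and that there is none if the true model is symmetric. Hence, for half of all two-state chains and for all symmetric models, the algorithm converges to the true value from every initial guess and at every noise level. The main step produces an explicit descent direction which does not depend on the sensor. The case of a positively correlated chain without symmetry is left open. There we show that such a direction need not exist, because pooling two records can create a false local minimum.

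**Keywords :** hidden Markov models, recursive identification, global convergence, reflection positivity

## 1 INTRODUCTION

In this paper, we study the points where the recursive algorithm of LeGland and Mével [8] can come to rest. The algorithm estimates the transition probabilities of a hidden Markov model whose observation probabilities (the *sensor*) are known. Under a boundary condition, [8, Theorem 3.5] states that it converges to the set $L(\alpha)$ of stationary points of a contrast function, which is in general not convex. We ask whether, for two states, this set reduces to the true value $\alpha$, however poor the sensor. The closest earlier results are the following :

- Arapostathis and Marcus [1] relate a similar algorithm to its mean differential equation. Tadić [11] proves that recursive maximum likelihood converges to a single stationary point, without identifying it with the true value.
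- Yang, Balakrishnan and Wainwright [13] give a basin of attraction for the Baum–Welch algorithm. Their result is local, and its application to a symmetric two-state Gaussian model requires separated means. Mattila et al. [9] avoid false maxima in known-sensor models by starting from a moment estimate.
- Zhao and Poupart [14] plot the likelihood of a symmetric binary chain observed through a known binary symmetric channel, and conjecture that the EM algorithm is consistent there.
- Global results are known for ARMA models, see Åström and Söderström [2], and for independent samples from a mixture of two Gaussians, see Xu, Hsu and Maleki [12].

Our main result (Theorems 3.4 and 4.1) is that $L(\alpha)=\{\alpha\}$, and that the algorithm converges to $\alpha$, in two cases : the true chain is not positively correlated and the sensor is arbitrary, or the true model is symmetric. We need no separation, initialization or boundary condition. The conjecture of [14] for that one-parameter model follows. We do not settle the remaining case, and Theorem 5.1 exhibits an obstacle to doing so.

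The method is a form of reflection positivity [5]. It rests on a transfer operator which is symmetric for a Cauchy kernel, as happens in the theory of continued fractions [10].

We now describe the model. Let $S=\{1,2\}$, let $O$ be a finite set, and let $\theta=(\theta_1,\theta_2)\in\Theta^+=(0,1)^2$. Under $P^\theta$ :

- The hidden sequence $\{X_n\}$ is a Markov chain on $S$, with transition matrix
$$Q_\theta=(q_\theta^{ij})=\begin{pmatrix}1-\theta_1&\theta_1\\ \theta_2&1-\theta_2\end{pmatrix}.$$
- Given the chain, the observations $\{Y_n\}$ are independent, and $Y_n=y$ with a known probability $b_i^y$ when $X_n=i$.

The following assumptions are in force unless otherwise stated.

**Assumption A :** The true value $\alpha$ belongs to $\Theta^+$.

**Assumption B :** All the $b_i^y$ are positive.

**Assumption C :** $b_1^y\ne b_2^y$ for some $y\in O$.

The true model is called *symmetric* if $\alpha_1=\alpha_2$ and there is an involution $y\mapsto\bar y$ of $O$ such that $b_1^{\bar y}=b_2^y$.

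Under $P^\alpha$ we take the process stationary and indexed by $\mathbf Z$, and we write $\mathbf E$ for the expectation. Almost sure statements carry over to any initial distribution, by absolute continuity.

**Notations.** Let $\lambda=1-\theta_1-\theta_2$ be the correlation between consecutive states, and let $\pi=(\theta_2,\theta_1)/(1-\lambda)$ be the invariant distribution. With $\phi_1=-\sqrt{\pi_2/\pi_1}$ and $\phi_2=\sqrt{\pi_1/\pi_2}$, we have
$$\sum_i\pi_i\phi_i=0,\qquad\sum_i\pi_i\phi_i^2=1,\qquad q_\theta^{ij}=\pi_j(1+\lambda\phi_i\phi_j).\tag{1}$$
The corresponding objects for $\alpha$ are denoted by $\mu$, $\pi'$ and $\psi$. Let also $\xi(y)=\frac12\log(b_2^y/b_1^y)$.

**Equilibria.** Let $\ell_n(\theta)$ be the log-likelihood of $(Y_1,\dots,Y_n)$, divided by $n$. By [8, Propositions 2.4 and 3.4], $\ell_n(\alpha)-\ell_n(\theta)$ converges a.s. to a contrast function $K(\theta,\alpha)\ge0$, and $\mathbf E[\nabla\ell_n(\theta)]$ converges to the mean vector field
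$$h(\theta,\alpha)=(h_1,h_2)=-\nabla_\theta K(\theta,\alpha).$$
The set of zeros of $h$ is $L(\alpha)$. The algorithm is confined to a square $\Theta_\varepsilon=[\varepsilon,1-\varepsilon]^2$, with $0<\varepsilon<\frac12$, so it could also stop on the boundary. We therefore call $\theta\in\Theta_\varepsilon$ an *equilibrium* if
$$\langle h(\theta,\alpha),\theta'-\theta\rangle\le0\quad\text{for all }\theta'\in\Theta_\varepsilon,\tag{2}$$
and a *false* equilibrium if moreover $\theta\neq\alpha$.

## 2 MEAN VECTOR FIELD

Fix $\theta\in\Theta^+$. Each probability distribution on $S$ has the form $\pi_i(1+\phi_iu)$ for a unique $u\in I=[\phi_1,\phi_2]$. A transition replaces $u$ by $\lambda u$. One step of the filter is therefore $u\mapsto F_y(u)$, where
$$1+\phi_iF_y(u)=\frac{b_i^y(1+\lambda\phi_iu)}{z_y(u)},\qquad z_y(u)=\sum_i\pi_ib_i^y(1+\lambda\phi_iu).\tag{3}$$
In the log-odds coordinate, the Bayes step is a translation, and the transition has Lipschitz constant at most $r=1-2\varepsilon$ if $\theta\in\Theta_\varepsilon$. Hence the limits
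$$U_n=\lim_{k\to\infty}F_{Y_n}\circ\dots\circ F_{Y_{n-k}}(0),\qquad V_n=\lim_{k\to\infty}F_{Y_n}\circ\dots\circ F_{Y_{n+k}}(0)$$
exist, and are reached at a uniform geometric rate. These are the forward and backward filters tuned to $\theta$ and fed with data from $\alpha$.

**Notations.** Let $m$ be the law of $U_0$. It is not a point mass, by Assumptions B and C. Define a signed measure $G$ on $I$ and a number $\beta$ by
$$G(g)=\mathbf E[\psi_{X_0}\,g(U_0)],\qquad\beta=\mathbf E[\psi_{X_0}U_0].$$
For a signed measure $\nu$, we write $u\nu$ for $u\,\nu(du)$. By (1), $1+\lambda uv>0$ on $I^2$, so we can set
$$[\nu,\nu']=\iint\frac{\nu(du)\,\nu'(dv)}{1+\lambda uv},\qquad a_k=\mathbf E\Big[\frac{U_0^k\,V_1}{1+\lambda U_0V_1}\Big],\quad k=0,1.$$

**Proposition 2.1** *The law of $(U_0,V_1)$ is $m\otimes m+\mu\,G\otimes G$, and*
$$h_1=\phi_2\,a_0-a_1,\qquad h_2=\phi_1\,a_0-a_1.\tag{4}$$

PROOF. The event $(X_0,X_1)=(i,j)$ has probability $\pi_i'\pi_j'(1+\mu\psi_i\psi_j)$. Given this event, $U_0$ and $V_1$ are independent, and the law of $U_0$ depends on $i$ only. Since a two-state chain is reversible, $V_1$ has the law of $U_0$ given $X_0=j$. This proves the first statement.

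The likelihood contains one factor $Q_\theta$ for each transition. The factor between times $k$ and $k+1$ contributes
$$\frac{\sum_{i,j}\sigma_i\,\nabla q_\theta^{ij}\,v_j}{\sum_{i,j}\sigma_i\,q_\theta^{ij}\,v_j}$$
to $n\nabla\ell_n$. Here $\sigma$ is the filter at time $k$, and $v_j$ is proportional to the probability under $P^\theta$ of $(Y_{k+1},\dots,Y_n)$ given $X_{k+1}=j$. Up to an error $O(r^k+r^{n-k})$, we may take $\sigma_i=\pi_i(1+\phi_iU_k)$ and, by reversibility and the Bayes rule, $v_j=1+\phi_jV_{k+1}$. The denominator is then $1+\lambda U_kV_{k+1}$. The two components of the numerator are $(\phi_2-U_k)V_{k+1}$ and $(\phi_1-U_k)V_{k+1}$. Averaging gives (4). □

We introduce the operator $T$ on signed measures, defined by
$$(T\nu)(g)=\int\sum_{y\in O}\frac{b_1^y\,b_2^y}{z_y(u)}\;g(F_y(u))\;\nu(du).$$

**Lemma 2.2** *The operator $T$ is symmetric for $[\cdot,\cdot]$. If $\lambda<0$, then $[\cdot,\cdot]$ is a scalar product, and for the associated norm $\|T\nu\|\le\rho\,\|\nu\|$, with $\rho<1$.*

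PROOF. Multiplying (3) by $\pi_i(1+\lambda\phi_iv)$ and summing over $i$ gives
$$z_y(u)\,(1+\lambda F_y(u)v)=\sum_i\pi_ib_i^y(1+\lambda\phi_iu)(1+\lambda\phi_iv).$$
This is symmetric in $(u,v)$, hence $[T\nu,\nu']=[\nu,T\nu']$.

We have $z_y(u)=p_1b_1^y+p_2b_2^y$ for a positive probability vector $p$ depending on $u$. The inequality between harmonic and arithmetic means gives
$$\sum_y\frac{b_1^yb_2^y}{z_y(u)}<\sum_y(p_1b_2^y+p_2b_1^y)=1,$$
where strictness comes from Assumption C. Let $\rho<1$ be the maximum of the left-hand side over $I$. Then $T$ contracts the total variation norm by the factor $\rho$.

If $\lambda<0$, then $q_\theta^{ii}>0$ implies $|\lambda|u^2<1$ on $I$, so
$$[\nu,\nu]=\sum_{k\ge0}|\lambda|^k\Big(\int u^k\,\nu(du)\Big)^2.\tag{5}$$
This is positive for $\nu\ne0$, since moments determine measures on $I$. The norm is dominated by a multiple of the total variation, so $\|T^k\nu\|=O(\rho^k)$. If $\|\nu\|=1$, then $\|T^k\nu\|^2=[\nu,T^{2k}\nu]\le\|T^{2k}\nu\|$. Thus $\|T\nu\|\le\|T^k\nu\|^{1/k}$ whenever $k$ is a power of $2$, and we let $k\to\infty$. □

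Next we measure how far the filter is from being calibrated. Let
$$c=\sqrt{\pi_1\pi_1'}+\sqrt{\pi_2\pi_2'},\qquad d=\sqrt{\pi_1\pi_2'}-\sqrt{\pi_2\pi_1'},$$
so that $c^2+d^2=1$. Put $\Delta(x,u)=c\,(x-u)+d\,(1+xu)$, and define two signed measures by
$$D(g)=\mathbf E[\Delta(\psi_{X_0},U_0)\,g(U_0)],\qquad D^-(g)=\mathbf E[\Delta(\mu\psi_{X_0},\lambda U_0)\,g(U_0)].$$
Both vanish when $\theta=\alpha$.

**Lemma 2.3** $D=TD^-$.

PROOF. Direct substitution gives
$$\Delta(\psi_1,u)=-\sqrt{\pi_2/\pi_1'}\;(1+\phi_2u),\qquad\Delta(\psi_2,u)=\sqrt{\pi_1/\pi_2'}\;(1+\phi_1u).$$
It follows from (3) that, for $i=1,2$,
$$b_i^y\,\Delta(\psi_i,F_y(u))=\frac{b_1^yb_2^y}{z_y(u)}\,\Delta(\psi_i,\lambda u).$$
We write $D(g)$ at time $1$ and sum over the values of $Y_1$, to obtain
$$D(g)=\mathbf E\Big[\Delta(\psi_{X_1},\lambda U_0)\sum_y\frac{b_1^yb_2^y}{z_y(U_0)}\,g(F_y(U_0))\Big].$$
The result follows, since $\Delta$ is affine in $x$ and $\mathbf E[\psi_{X_1}\mid X_0,U_0]=\mu\psi_{X_0}$. □

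Define the vector $w=w(\theta,\alpha)$, which does not involve the sensor, by
$$w_i=\alpha_i-\theta_i-\kappa\,(1-\theta_i),\qquad\kappa=(1-\mu)\,d^2=\frac{(\sqrt{\alpha_1\theta_2}-\sqrt{\alpha_2\theta_1})^2}{\theta_1+\theta_2}.\tag{6}$$
The central identity is the following :

**Proposition 2.4** *For any $\theta\in\Theta^+$*
$$-\lambda\,\langle h,w\rangle=[D^-,D^-]-\lambda\mu\,[D,D]-(1-\lambda\mu)\,d^2.\tag{7}$$

PROOF. Let $e_0=cd\,(1-\mu)$ and $e_1=c^2(\mu-\lambda)+d^2(1-\lambda\mu)$. Comparing the coefficients of $c^2$, $cd$ and $d^2$, one checks that
$$\begin{aligned}&\Delta(\mu x,\lambda u)\,\Delta(\mu x',\lambda v)-\lambda\mu\,\Delta(x,u)\,\Delta(x',v)\\&\quad=(1+\lambda uv)\,\big\{d^2(1-\lambda\mu)+cd\,\mu(1-\lambda)(x+x')+c^2\mu(\mu-\lambda)\,xx'\big\}\\&\qquad-\lambda\,(1+\mu xx')\,\big\{e_0(u+v)+e_1uv\big\}.\end{aligned}$$
Divide by $1+\lambda uv$, and take for $(x,u)$ and $(x',v)$ two independent copies of $(\psi_{X_0},U_0)$. Since $\mathbf E[\psi_{X_0}]=0$, Proposition 2.1 shows that the right-hand side of (7) equals $-\lambda(2e_0a_0+e_1a_1)$.

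On the other hand, (4) gives $\langle h,w\rangle=(w_1\phi_2+w_2\phi_1)\,a_0-(w_1+w_2)\,a_1$. Here
$$-(w_1+w_2)=\mu-\lambda+\kappa(1+\lambda)=e_1.$$
Using $\theta_1\pi_1=\theta_2\pi_2$ and $\sqrt{\pi_2'}=c\sqrt{\pi_2}+d\sqrt{\pi_1}$, we get also
$$w_1\phi_2+w_2\phi_1=\frac{w_1\pi_1-w_2\pi_2}{\sqrt{\pi_1\pi_2}}=(1-\mu)\,\frac{\pi_2'-\pi_2-d^2(\pi_1-\pi_2)}{\sqrt{\pi_1\pi_2}}=2e_0.\qquad\square$$

**Lemma 2.5** *If $\lambda\le0$ and $\mu\le0$, then $\beta\ge0$.*

PROOF. Let $m_i^k$ be the law, given $X_0=i$, of the filter at time $0$ based on the last $k$ observations. We show by induction that $m_2^k$ is stochastically larger than $m_1^k$. For $k=0$, both are the point mass at $0$.

Given $X_0=i$, the filter at time $-1$ based on $k$ observations is independent of $Y_0$, and has law $\sum_jq_\alpha^{ij}m_j^k$ by reversibility. The law for $i=2$ minus the law for $i=1$ is $\mu(m_2^k-m_1^k)$, so this filter is stochastically smaller when $X_0=2$. The log-likelihood ratio $\xi(Y_0)$ is stochastically larger when $X_0=2$. Since $F_y(u)$ is increasing in $\xi(y)$ and nonincreasing in $u$, the induction step follows.

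In the limit, $\beta=\sqrt{\pi_1'\pi_2'}\,\big(\mathbf E[U_0\mid X_0=2]-\mathbf E[U_0\mid X_0=1]\big)\ge0$. □

We can now show that $w$ is a descent direction for the contrast function :

**Theorem 2.6** *If $\lambda<0$, $\mu\le0$ and $\theta\ne\alpha$, then for every sensor*
$$\langle h(\theta,\alpha),w(\theta,\alpha)\rangle>0.$$

PROOF. Lemmas 2.2 and 2.3 give $\|D\|\le\rho\|D^-\|$. Since $0\le\lambda\mu<1$, it follows from (7) that
$$|\lambda|\,\langle h,w\rangle\ge(1-\lambda\mu)\,(\|D^-\|^2-d^2).$$
It is thus enough to prove that $\|D^-\|>|d|$.

Assume first that $d\ne0$. The total masses satisfy
$$D^-(1)-\lambda D(1)=d\,\big\{1+|\lambda|+|\lambda|(1-\mu)\beta\big\}.$$
Now $\beta\ge0$ by Lemma 2.5, and $|\nu(1)|\le\|\nu\|$ by (5). Therefore
$$(1+|\lambda|)\,|d|\le\|D^-\|+|\lambda|\,\|D\|\le(1+\rho|\lambda|)\,\|D^-\|,$$
and the claim follows since $\rho<1$.

If $d=0$, then $\pi=\pi'$, hence $\lambda\ne\mu$. In this case $D^--\mu D=(\mu-\lambda)\,um\neq0$. Since $D=TD^-$, we must have $D^-\ne0$. □

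## 3 EQUILIBRIA

We first treat the other cases in which $\lambda$ and $\mu$ are not both positive.

**Proposition 3.1** *Let $\theta\ne\alpha$.*

*(i) If $\lambda<0<\mu$, then $\langle h,\theta\rangle<0$.*

*(ii) If $\lambda=0$, then $\langle h,\theta'-\theta\rangle>0$, where $\theta'=(\pi_2',\pi_1')$ if $\pi\ne\pi'$, and $\theta'=\alpha$ if $\pi=\pi'$.*

*(iii) If $\mu\le0<\lambda$, then $\max(h_1,h_2)>0$.*

PROOF. (i) By (1) and (4), $\langle h,\theta\rangle=-(1-\lambda)a_1$. By Proposition 2.1, $a_1=\|um\|^2+\mu\|uG\|^2>0$.

(ii) Here $\theta=(\pi_2,\pi_1)$, and $F_y$ and $z_y$ are constants with $b_i^y=z_y(1+\phi_iF_y)$ and $\sum_yz_yF_y=0$. Hence $\mathbf E[U_0\mid X_0=i]=\chi\phi_i$, where $\chi=\sum_yz_yF_y^2>0$. It follows that
$$\beta>0,\qquad a_0=\chi(\phi_2-\phi_1)(\pi_2'-\pi_2),\qquad a_1=a_0^2+\mu\beta^2.$$
If $\pi\ne\pi'$, then $\langle h,\theta'-\theta\rangle=\chi(\phi_2-\phi_1)^2(\pi_2'-\pi_2)^2>0$. If $\pi=\pi'$, then $\mu\ne0$ and $\langle h,\alpha-\theta\rangle=\mu^2\beta^2>0$.

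(iii) Since $|\mu|\psi_i^2<1$, the measures $m_\pm=m\pm\sqrt{|\mu|}\,G$ are probability measures equivalent to $m$. The law of $(U_0,V_1)$ is $\frac12(m_+\otimes m_-+m_-\otimes m_+)$. Consider the matrix
$$\Gamma_{kl}=\iint\frac{u^kv^l}{1+\lambda uv}\,m_+(du)\,m_-(dv),\qquad k,l=0,1,$$
for which $\Gamma_{11}=a_1$ and $\Gamma_{01}+\Gamma_{10}=2a_0$. Symmetrizing in two copies of each variable, as in the composition formula of [6], gives
$$\det\Gamma=-\frac\lambda4\int\frac{(u-u')^2(v-v')^2\;m_+(du)\,m_+(du')\,m_-(dv)\,m_-(dv')}{(1+\lambda uv)(1+\lambda uv')(1+\lambda u'v)(1+\lambda u'v')}<0.$$
Hence $\Gamma_{00}\,a_1<\Gamma_{01}\Gamma_{10}\le a_0^2$. This reads $\bar v\,a_0-a_1>0$, where $\bar v=a_0/\Gamma_{00}$ is a weighted mean of $V_1$ and so belongs to $I$. By (4), $\bar v\,a_0-a_1$ is a convex combination of $h_1$ and $h_2$. □

We turn to symmetric models, beginning with the diagonal.

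**Proposition 3.2** *If the true model is symmetric and $\theta=(t,t)\neq\alpha$, then $(\alpha_1-t)(h_1+h_2)>0$.*

PROOF. Here $\pi=\pi'$ and $\kappa=0$. For $t\ge\frac12$, the claim is contained in Theorem 2.6 and Proposition 3.1 (i) and (ii). Now exchange the two states, and replace $Y_n$ by $\bar Y_n$, at all odd times. This carries the model $(t,t)$ into the model $(1-t,1-t)$, with the same sensor. Thus $K$ is unchanged when $t$ and $\alpha_1$ are replaced by $1-t$ and $1-\alpha_1$, which gives the claim for $t<\frac12$. □

Off the diagonal, we use the fact that a positive field has its largest effect on an Ising ferromagnet when no other field is present. This is due to Berger et al. [3] for trees, and to Ding, Song and Sun [4] in general. We include the short argument, since we need a strict inequality.

**Lemma 3.3** *If the true model is symmetric, $\lambda>0$ and $\theta_1>\theta_2$, then*
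$$(1+\lambda)\,a_0+\lambda(\phi_1+\phi_2)\,a_1<0.\tag{8}$$

PROOF. Under $P^\theta$, the law of $X_0$ given all the observations is proportional to $\pi_i(1+\phi_iU_0)(1+\lambda\phi_iV_1)$. Since $\sum_i\pi_i\phi_i^3=\phi_1+\phi_2$, the mean of $\phi$ under this law is
$$\widehat\phi=\frac{U_0+\lambda V_1+\lambda(\phi_1+\phi_2)U_0V_1}{1+\lambda U_0V_1}.$$
The left-hand side of (8) is therefore $\mathbf E[\widehat\phi\,]$.

Code the states $1,2$ as $s=-1,+1$. Up to boundary factors, the conditional weight of a path is
$$\exp\sum_k\big\{Js_ks_{k+1}+(\eta+\xi(Y_k))\,s_k\big\},\qquad e^{4J}=\frac{q_\theta^{11}q_\theta^{22}}{q_\theta^{12}q_\theta^{21}},\quad e^{2\eta}=\frac{q_\theta^{22}}{q_\theta^{11}},$$
with $J,\eta>0$. Let $f$ be the contraction $f(x)=\operatorname{artanh}(\tanh J\tanh x)$. Summing out the spins from both ends shows that the conditional mean of $s_0$ is $\tanh Z$, where
$$Z=\eta+\xi(Y_0)+f(x_{-1})+f(x_1),\qquad x_{\pm k}=\eta+\xi(Y_{\pm k})+f(x_{\pm(k+1)}),\quad k\ge1.$$
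If $\xi$ is replaced by $0$, these quantities become constants $Z_*>0$ and $x_*>0$, with $\tanh Z_*=\pi_2-\pi_1$.

Let $g$ be either $f$ or $\tanh$. It is odd, and $g'$ is positive and strictly decreasing in $|x|$. For $t>0$, the sum $g(x)+g(2t-x)=\int_{x-2t}^xg'$ is then largest at $x=t$ only. Hence
$$x+\bar x\le2t\quad\Longrightarrow\quad g(x)+g(\bar x)\le2g(t),$$
with equality only if $x=t$.

Let bars denote the quantities computed from $\{\bar Y_k\}$, for which $\xi$ changes sign. Starting the recursions from $x_*$ at a remote time and passing to the limit, we get $x_{\pm k}+\bar x_{\pm k}\le2x_*$, hence $Z+\bar Z\le2Z_*$. Therefore $\tanh Z+\tanh\bar Z\le2\tanh Z_*$, strictly unless $Z=Z_*$.

Under $P^\alpha$, $Z$ and $\bar Z$ have the same law, which is not a point mass by Assumptions B and C. Thus $\mathbf E[\tanh Z]<\pi_2-\pi_1$, which is equivalent to $\mathbf E[\widehat\phi\,]<0$. □

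Collecting these results, we obtain :

**Theorem 3.4** *Let $\alpha\in\Theta_\varepsilon$. If $\theta\in\Theta_\varepsilon$ is a false equilibrium, then $\lambda>0$, $\mu>0$, and the true model is not symmetric. In particular, $L(\alpha)=\{\alpha\}$ if $\alpha_1+\alpha_2\ge1$, or if the true model is symmetric.*

PROOF. If $\lambda<0$, both coordinates of $\theta$ exceed $\varepsilon$, so (2) gives $h_1,h_2\ge0$. For $\mu>0$, this contradicts Proposition 3.1 (i). Moreover, $h_i>0$ is possible only if $\theta_i=1-\varepsilon\ge\alpha_i$, in which case $w_i\le0$ by (6). Hence $\langle h,w\rangle\le0$, which for $\mu\le0$ contradicts Theorem 2.6.

If $\lambda=0$, the point $\theta'$ of Proposition 3.1 (ii) belongs to $\Theta_\varepsilon$, because $\pi'$ is an average of the rows of $Q_\alpha$. This contradicts (2).

Therefore $\lambda>0$. Both coordinates of $\theta$ are then less than $1-\varepsilon$, so $h_1,h_2\le0$, and Proposition 3.1 (iii) gives $\mu>0$.

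Assume finally that the true model is symmetric. Proposition 3.2 and (2) exclude $\theta_1=\theta_2$, so we may assume $\theta_1>\theta_2$. Then $\varepsilon<\theta_1<1-\varepsilon$, hence $h_1=0$. By (4), $a_1=\phi_2a_0$, and $h_2\le0$ gives $a_0\ge0$. Since $\phi_1\phi_2=-1$, the left-hand side of (8) equals $(1+\lambda\phi_2^2)\,a_0\ge0$, a contradiction.

The last statement follows by letting $\varepsilon\to0$. □

## 4 RECURSIVE IDENTIFICATION ALGORITHM

We write the algorithm (10) of [8] in the log-odds coordinate $x$ of the prediction filter. Let $x\mapsto\Phi(\theta,y,x)$ be one step of this filter, and let $\Lambda(y,x)$ be the logarithm of the predicted probability of the symbol $y$. Then
$$\begin{aligned}\widehat\theta_{n+1}&=\Pi_\varepsilon\Big(\widehat\theta_n+\frac{\widehat H_n}{n+1}\Big),&\widehat H_n&=\partial_x\Lambda(Y_n,\widehat x_n)\,\widehat\zeta_n,\\ \widehat x_{n+1}&=\Phi(\widehat\theta_{n+1},Y_n,\widehat x_n),&\widehat\zeta_{n+1}&=\partial_x\Phi\;\widehat\zeta_n+\nabla_\theta\Phi.\end{aligned}\tag{9}$$
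Here $\Pi_\varepsilon$ is the projection on $\Theta_\varepsilon$, and the derivatives of $\Phi$ are taken at $(\widehat\theta_{n+1},Y_n,\widehat x_n)$.

We shall use the following case of Kushner and Clark [7, Theorem 5.3.1]. Consider a recursion projected on a compact rectangle, with steps $1/(n+1)$ and directions $h(\widehat\theta_n)+e_n+o(1)$, where $h$ is continuous. Assume that a.s., for every $\tau>1$,
$$\max_{n\le n'\le\tau n}\Big|\sum_{k=n}^{n'}\frac{e_k}{k+1}\Big|\longrightarrow0.\tag{10}$$
If a point is globally asymptotically stable for the projected equation $\dot\theta=\bar h(\theta)$, then the recursion converges a.s. to that point. Here $\bar h$ is $h$ with its outward components at the boundary set to zero.

**Theorem 4.1** *Assume that $\alpha_1+\alpha_2\ge1$, or that the true model is symmetric. Then, for any $\varepsilon$ such that $\alpha\in\Theta_\varepsilon$ and any initial condition, the sequence $\{\widehat\theta_n\}$ defined in (9) converges $P^\alpha$-a.s. to $\alpha$.*

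PROOF. After one step, $\widehat x_n$ stays in a compact interval, on which $\Phi$ and $\Lambda$ are smooth and $|\partial_x\Phi|\le r<1$. Hence $\widehat\zeta_n$ and $\widehat H_n$ are bounded.

Let $H_n(\theta)$ be the value obtained by running the recursions for $x$ and $\zeta$ from time $-\infty$, with a frozen parameter $\theta$. This sequence is stationary and ergodic, with mean $h(\theta,\alpha)$. It is uniformly bounded and uniformly Lipschitz in $\theta\in\Theta_\varepsilon$. Applying the contraction first to $x$ and then to $\zeta$ gives
$$|\widehat H_n-H_n(\widehat\theta_n)|\le C\,n\,r^n+C\sum_{k<n}(k+1)\,r^k\,|\widehat\theta_{n-k}-\widehat\theta_n|\longrightarrow0.$$
By the ergodic theorem and the Lipschitz property, a.s.
$$\sup_{\theta\in\Theta_\varepsilon}\Big|\frac1n\sum_{k=1}^nH_k(\theta)-h(\theta,\alpha)\Big|\longrightarrow0.\tag{11}$$
Summation by parts gives (10) for $e_k=H_k(\theta)-h(\theta,\alpha)$, uniformly in $\theta$. Now cut $[n,\tau n]$ into blocks whose endpoints have ratio at most $1+\delta$. On each block $\widehat\theta_k$ moves by $O(\delta)$, so freezing it on each block changes the sum in (10) by $O(\delta\log\tau)$. Since $\delta$ is arbitrary, (10) holds for $e_k=H_k(\widehat\theta_k)-h(\widehat\theta_k,\alpha)$.

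Along the projected equation, $dK/dt=-|\bar h|^2$. The function $|\bar h|$ is lower semicontinuous and vanishes exactly at the equilibria, that is at $\alpha$ only, by Theorem 3.4. For the same reason, $\alpha$ is the only minimizer of $K$ on $\Theta_\varepsilon$. Thus $K$ is a strict Lyapunov function, and $\alpha$ is globally asymptotically stable. □

**Remark 4.2** By (11) and the forgetting of initial conditions, $\nabla\ell_n\to h$ uniformly on $\Theta_\varepsilon$, a.s. Under the assumptions of Theorem 4.1, *every* sequence of stationary points or local maxima of $\ell_n$ on $\Theta_\varepsilon$ is therefore consistent, since its limit points satisfy (2).

**Remark 4.3** Consider a symmetric true model and the family $\theta=(t,t)$, as in [14]. The EM map sends $t$ to the conditional mean of the proportion of switches, which equals $t+t(1-t)\frac d{dt}\ell_n(t,t)$. This map is nondecreasing, since the conditional law of the path is an exponential family in $\log(t/(1-t))$.

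Choose $\varepsilon$ such that $(\varepsilon,1-\varepsilon)$ contains $\alpha_1$ and the starting value. By Proposition 3.2, a.s. for large $n$, the map leaves $[\varepsilon,1-\varepsilon]$ invariant. Its iterates then converge monotonically to a zero of $\frac d{dt}\ell_n(t,t)$ in this interval, and all these zeros tend to $\alpha_1$. Hence EM is consistent from any starting value in $(0,1)$, as conjectured in [14].

## 5 POOLED RECORDS

Suppose that two independent records of equal length, with the same $\alpha$, are obtained through two sensors $b$ and $\tilde b$. The contrast function is then the sum $K+\tilde K$. Theorem 2.6 still applies to this sum, because $w$ does not depend on the sensor. The situation is different when $\lambda>0$.

**Theorem 5.1** *There exist $\alpha\in\Theta^+$ with $\mu=0$, and two binary sensors satisfying Assumptions B and C, such that $\alpha$ is the only stationary point of $K$ and of $\tilde K$, whereas $K+\tilde K$ has a local minimum at some $\theta\ne\alpha$ with $\lambda>0$. Such a minimum exists also for all nearby true values, including some with $\mu>0$.*

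PROOF. We first allow zero observation probabilities. Let $O=\{0,1\}$, $\gamma=1/100$, and for small $t>0$
$$\alpha=(t,1-t),\qquad(b_1^1,b_2^1)=(0,\gamma),\qquad(\tilde b_1^1,\tilde b_2^1)=(\delta,1),\qquad\delta=t^{2/3}.$$
Both records are i.i.d. under $P^\alpha$. Write $\theta=(tx,s)$ and $R=s+\gamma(1-s)$. All estimates below hold as $t\to0$, uniformly for $(x,s)$ in compact subsets of $(0,\infty)\times(0,1)$.

*First sensor.* The symbol $1$ reveals state $2$, so the gaps between such symbols are i.i.d. under $P^\theta$. Their law is
$$p(n)=\frac\gamma{1-\gamma}\,\big[(Q_\theta\operatorname{diag}(1,1-\gamma))^n\big]_{22}=c_1\tau_1^n+c_2\tau_2^n.$$
Diagonalizing the matrix gives
$$\tau_1=1-\frac{\gamma tx}R+O(t^2),\qquad\tau_2\to1-R,\qquad c_1\sim\frac{\gamma txs}{R^2},\qquad c_2\to\frac\gamma{1-\gamma}.$$
Under $P^\alpha$, a gap $N$ is geometric with mean $1/(\gamma t)$, and
$$K=\gamma t\;\mathbf E\Big[\log\frac{\gamma t\,(1-\gamma t)^{N-1}}{p(N)}\Big].$$
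Dropping $c_2\tau_2^N$ from $p(N)$ changes the expectation by at most $\gamma t\sum_n\log(1+c_2\tau_2^n/(c_1\tau_1^n))=O(t\log^2t)$. Hence
$$\frac Kt\longrightarrow\frac{\gamma x}R-\gamma-\gamma\log\frac{xs}{R^2}.$$

*Second sensor.* Here $\tilde K$ is the mean Kullback–Leibler divergence between Bernoulli laws with parameters $\delta+(1-\delta)t$ and $\delta+(1-\delta)p$, where $p$ is the predicted probability of state $2$. The symbol $0$ reveals state $1$, and there are three cases :

- After the symbol $0$, we have $p=tx$, and the divergence is $O(t^2/\delta)=o(t)$.
- After the word $01$, whose probability is equivalent to $\delta$, we have $p\sim(1-s)xt^{1/3}\gg\delta$, and the divergence is equivalent to $p$.
- After the word $11$, whose probability is $O(\delta^2)=o(t)$, the divergence is bounded.

Hence $\tilde K/t\to(1-s)x$.

*The sum.* We have shown that $(K+\tilde K)/t$ converges to
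$$\Psi(x,s)=x\Big(1-s+\frac\gamma R\Big)-\gamma-\gamma\log\frac{xs}{R^2}.$$
Minimizing in $x$ gives
$$\min_x\Psi(x,s)=\gamma\log g(s),\qquad g(s)=\frac{R^2(1-s)}{\gamma s}+\frac Rs.$$
Now $g(\gamma)<6$, $g(\frac12)>25$, and $g(s)\to\infty$ as $s\to0$. Also $\Psi\to\infty$ as $x\to0$ or $x\to\infty$, locally uniformly in $s$. There is thus a compact rectangle in $(0,\infty)\times(0,\frac12]$ on which the minimum of $\Psi$ is strictly less than its minimum over the boundary. The same holds for $K+\tilde K$ for small $t$, which we now fix. The corresponding rectangle of values of $\theta$ lies in $\{\lambda>0\}$ and does not contain $\alpha$.

Uniformly on this rectangle, both contrast functions are continuous in $\alpha$ and in the sensors. Indeed, the filters forget at a rate which does not depend on the sensor, and the predicted probability of each symbol stays bounded below. The strict inequality therefore survives when the zero entries are made slightly positive, and when $\alpha$ is moved slightly. For $\mu=0$, Theorem 3.4 applies to $K$ and to $\tilde K$ separately. □

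**Remark 5.2** At this minimum, the two mean vector fields are opposite. So when $\lambda>0$ and $\mu>0$, there is in general no descent direction common to all sensors. We do not know whether a single sensor can produce a false equilibrium for a positively correlated two-state model without symmetry.
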